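\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTP}{\mathrm{OPT}_{\mathrm{pmtn}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{The exact price of anarchy for two related machines, and for any number of related machines against the preemptive optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight bounds for related machine scheduling games}
\institute{}
\maketitle

\begin{abstract}
We study scheduling games on related machines under the Shortest Processing Time (SPT) policy. Each job chooses a machine to minimize its completion time, and the social cost is the sum of completion times. For two machines, we determine the pure price of anarchy exactly for every pair of speeds. Its maximum lies between $1.1880$ and $1.1882$, whereas the best known upper bound was $3/2$. For every number $m\ge2$ of machines, we prove that the worst-case ratio between a pure Nash equilibrium and an optimal \emph{preemptive} schedule is exactly $1+(m-1)m^{-m/(m-1)}$. This is also an improved upper bound on the usual pure price of anarchy. Finally, we show that the price of anarchy of mixed and coarse correlated equilibria on two machines is exactly $5/4$.
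\end{abstract}

\section{Introduction}
When the users of a system choose their own resources, each of them ignores the delay that it causes to the others. The \textit{price of anarchy} of Koutsoupias and Papadimitriou \cite{KP} measures the resulting loss as the worst ratio between the cost of an equilibrium and the optimal cost. In machine scheduling, this loss depends on the order in which machines serve their jobs \cite{HMU,ILMS}. For the sum of completion times, the natural order is \textit{Shortest Processing Time} first (SPT), which is optimal on each single machine. Under SPT, the pure Nash equilibria are the outputs of the greedy algorithm of Ibarra and Kim \cite{IK,HMU,ILMS}. The pure price of anarchy is therefore also the approximation ratio of that algorithm.

The two extreme machine models are well understood. On identical machines, pure equilibria are optimal \cite{CMM} and the mixed price of anarchy is $3/2-1/(2m)$ \cite{HU,RS}. On unrelated machines, the price of anarchy is $4$ \cite{CCGMO,CQ}. For related machines, that is, for $Q||\sum C_j$, Hoeksma and Uetz \cite{HU} proved a lower bound of $e/(e-1)$ and an upper bound of $2$. Later work asked what happens for a fixed number $m$ of machines. For $m=2$, Lee et al.\ \cite{LLP} obtained the interval $[(3+\sqrt3)/4,(1+\sqrt5)/2]$. The lower bound was raised to $1.1875$ by Zhang et al.\ \cite{ZZDB} and to $1.188$ by Brokkelkamp \cite{Bro}. Berger, Rouhani and Schr\"oder \cite{BRS}, whose paper is the starting point of this work, proved upper bounds of $3/2$ for two machines, $2-1/(4m-2)$ for $m$ machines, and $2-1/(2m)$ for divisible speeds. The survey of the literature in \cite{Zha} still reports these bounds. To our knowledge, no tight bound was known for any $m\ge2$.

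We prove two main results. The first settles the two-machine problem. For speeds $1$ and $s\in(0,1)$, the pure price of anarchy equals
\begin{equation}\label{eq:alpha}
\alpha(s)=\left(s\int_0^\infty(1-s)^{\fl{x}+\fl{sx}}\,dx\right)^{-1}.
\end{equation}
The maximum of $\alpha$ lies between $1.1880$ and $1.1882$, and it is attained only at irrational values of $s$.

The second result concerns every $m\ge2$ and a stronger benchmark, in which the planner may interrupt jobs and move them between machines. Against this benchmark, the pure price of anarchy is exactly
\begin{equation}\label{eq:beta}
\beta_m=\max_{0\le\rho\le1}\,(1+\rho-\rho^m)=1+(m-1)\,m^{-m/(m-1)} .
\end{equation}
Thus $\beta_2=5/4$, $\beta_3\approx1.385$, $\beta_4\approx1.472$, and $\beta_m=2-(1+o(1))\frac{\ln m}{m}$. The constant $2$ of Hoeksma and Uetz therefore survives against preemptive schedules, and there it is tight as $m\to\infty$. For the usual price of anarchy, $\beta_m$ is only an upper bound, but it improves all three bounds of \cite{BRS} for every $m\ge2$. The closest earlier result for the preemptive benchmark is due to Epstein et al.\ \cite{ELSS}. They showed that the \emph{best} non-preemptive schedule loses a factor of $6/5$ on two machines and about $1.398$ in general. We also treat randomized equilibria. Table~\ref{tab} gives an overview.

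\begin{table}
\caption{Earlier and new bounds, in the worst case over all speeds.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|c|c|}
\hline
\textbf{Machines}&\textbf{Equilibria}&\textbf{Optimum}&\textbf{Earlier}&\textbf{This paper}\\\hline
$2$&pure&non-preemptive&$[1.188,\,3/2]$ \cite{Bro,BRS}&$=\max_s\alpha(s)$\\\hline
$m$&pure&preemptive&--&$=\beta_m$\\\hline
$m$&pure&non-preemptive&$\le2-\frac1{4m-2}$ \cite{BRS}&$\le\beta_m$\\\hline
$2$&mixed, coarse corr.&either&$\ge5/4$ \cite{HU}&$=5/4$\\\hline
\end{tabular}
\end{table}

The analyses in \cite{HU,BRS} only use the deviation of each job to its machine in an optimal schedule. Berger et al.\ showed that their linear program cannot give less than $3/2$ for two machines, and suggested using all deviations instead. We follow this suggestion. For two machines we construct a potential function, which can be read as a dual solution in the primal-dual method \cite{Bil,Bro}. For $m$ machines we use a convexity argument on the pairs of completion times and processing times.

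Section 2 defines the game and recalls the structure of optimal schedules. Section 3 treats two machines, then $m$ machines, and then randomized equilibria. Section 4 discusses what remains open.

\section{Preliminaries}
There are $n$ jobs with processing times $0<p_1\le\dots\le p_n$ and $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. Note that machine $1$ is the fastest. Job $j$ needs time $p_j/s_i$ on machine $i$. A strategy profile $\tau$ assigns a machine $\tau_j$ to each job $j$, and every machine serves its jobs in the order of their indices. Let
\[
L_i(j)=\sum_{k\le j,\ \tau_k=i}p_k\qquad\text{and}\qquad P_j=\sum_{k\le j}p_k=\sum_{i=1}^mL_i(j).
\]
The completion time of job $j$ is $C_j=L_{\tau_j}(j)/s_{\tau_j}$, and the social cost is $SC(\tau)=\sum_jC_j$. All quantities indexed by a job $j\le0$ are zero, and $x^+=\max\{x,0\}$.

\subsection{Optimal Schedules}
Let $\OPT$ be the minimum sum of completion times of a non-preemptive schedule. Let $w_1\le w_2\le\cdots$ list the positional values $k/s_i$, for $k\ge1$ and $1\le i\le m$, with multiplicity. We set $w_0=0$.

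\begin{theorem}[Horowitz and Sahni \cite{HS}]\label{thm:HS}
$\OPT=\sum_{r=1}^nw_r\,p_{n-r+1}$.
\end{theorem}

In a \textit{preemptive} schedule, a job may be interrupted and resumed on any machine, but it never runs on two machines at once. We denote the optimal cost by $\OPTP$, so $\OPTP\le\OPT$. For a sequence $\xi=(\xi_1,\dots,\xi_n)$, define
\[
K_j(\xi)=\sum_{i=1}^ms_i\,\xi_{j-i+1}.
\]
The next lemma is a form of the classical description of preemptive optima by Gonzalez \cite{Gon}; see also \cite{ELSS}. We include a proof for completeness.

\begin{lemma}\label{lem:pmtn}
Define $u_r=0$ for $r<0$, and $u_0,u_1,\dots$ by
\begin{equation}\label{eq:u}
\sum_{i=1}^ms_i\,u_{r-i+1}=1\qquad(r\ge0).
\end{equation}
Then $0\le u_r\le1/s_1$ and $\OPTP=\sum_{j=1}^nu_{n-j}P_j$. Moreover, if $K_j(\xi)\le\beta P_j$ for all $j$, then $\sum_j\xi_j\le\beta\cdot\OPTP$.
\end{lemma}

\begin{proof}
Put $s_{m+1}=0$. Subtracting consecutive equations in (\ref{eq:u}) gives $s_1u_r=\sum_{i=1}^m(s_i-s_{i+1})u_{r-i}$ for $r\ge1$. As $u_0=1/s_1$, the bounds on $u_r$ follow by induction. Comparing the coefficients of each $\xi_k$ and using (\ref{eq:u}) shows that
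\begin{equation}\label{eq:inv}
\sum_{j=1}^n\xi_j=\sum_{j=1}^nu_{n-j}K_j(\xi).
\end{equation}
Let $D_1\le\dots\le D_n$ be the sorted completion times of a preemptive schedule. The first $j$ jobs to finish have total size at least $P_j$. Between times $D_{j-k}$ and $D_{j-k+1}$, only $k$ of them are unfinished, so they are processed at total speed at most $s_1+\dots+s_{\min\{k,m\}}$. Summing over $k$ gives $K_j(D)\ge P_j$.

Now consider the schedule that always runs the $i$-th shortest unfinished job on machine $i$. The jobs finish in index order, and the estimates above hold with equality. By (\ref{eq:inv}) and $u\ge0$, this schedule is optimal and has the stated cost. The last claim also follows from (\ref{eq:inv}).\qed
\end{proof}

\subsection{Nash Equilibria and Price of Anarchy}
A profile $\tau$ is a \textit{(pure) Nash equilibrium} if no job gains by changing its machine, that is, if
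\begin{equation}\label{eq:NE}
s_iC_j\le L_i(j-1)+p_j\qquad\text{for all machines $i$ and jobs $j$.}
\end{equation}
Equality holds for $i=\tau_j$. We use two consequences. First, the restriction of an equilibrium to jobs $1,\dots,j$ is an equilibrium for these jobs. Second, taking $i=\tau_{j+1}$ in (\ref{eq:NE}) gives $s_iC_j\le L_i(j)+p_{j+1}=s_iC_{j+1}$, so
\begin{equation}\label{eq:mono}
C_1\le C_2\le\dots\le C_n.
\end{equation}

The \textit{pure price of anarchy} of a speed vector is the supremum of $SC(\tau)/\OPT$ over all job sets and all Nash equilibria $\tau$. We write $PoA_m$ for its supremum over all vectors of $m$ speeds. The quantity $PoA_m^{\mathrm{pmtn}}$ is defined in the same way with $\OPTP$ in place of $\OPT$.

A distribution over profiles is a \textit{coarse correlated equilibrium} if (\ref{eq:NE}) holds in expectation. Its cost is the expected social cost. Mixed Nash equilibria and correlated equilibria are special cases.

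\section{Tight bounds for the price of anarchy}

We begin with two machines. After scaling, the fast machine has speed $1$ and the slow machine has speed $s\le1$. For $s=1$ all pure equilibria are optimal \cite{CMM}, so we assume $s<1$ and put $\rho=1-s$. The analysis uses the discounted averages
\[
V_r=\sum_{t\ge0}s\rho^t\,w_{r+t}\qquad(r\ge1)
\]
of the positional values. They satisfy $V_r=sw_r+\rho V_{r+1}$. The sequence $w$ merges $1,2,\dots$ with $1/s,2/s,\dots$, and the following lemma is all we need to know about this merge.

\begin{lemma}\label{lem:V}
We have $\alpha(s)=1/(sV_1)\ge1$, and for all $r\ge0$,
\[
r-sw_r\;\le\;V_{r+1}-V_1\;\le\;w_r .
\]
\end{lemma}

\begin{proof}
The values $w_1,\dots,w_r$ consist of $1,\dots,i$ and $1/s,\dots,k/s$ for some $i,k\ge0$ with $i+k=r$. Put $a=w_r-i$ and $b=sw_r-k$. Then $a,b\in[0,1]$. For $x\ge0$, exactly $\fl{x+a}+\fl{sx+b}$ of the values $w_{r+1},w_{r+2},\dots$ are at most $w_r+x$. Since $\sum_{t\ge N}s\rho^t=\rho^N$, we obtain
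\[
V_{r+1}-w_r=I(a,b):=\int_0^\infty\rho^{\fl{x+a}+\fl{sx+b}}\,dx .
\]
For $r=0$ this gives $V_1=I(0,0)\le\int_0^\infty\rho^{\fl x}dx=1/s$, which proves the first claim. The upper bound on $V_{r+1}-V_1$ follows from $I(a,b)\le I(0,0)$.

For the lower bound, we first have
\[
I(0,0)-I(a,0)\le\int_0^\infty\big(\rho^{\fl x}-\rho^{\fl{x+a}}\big)dx=\int_0^a\rho^{\fl x}dx=a .
\]
Next, $\rho^{\fl{sx}}-\rho^{\fl{sx+b}}$ is at most $s$, and it vanishes outside $B=\bigcup_{l\ge1}[\frac{l-b}{s},\frac ls)$. The set $B$ consists of the last $b$-fraction of each interval $[\frac{l-1}s,\frac ls)$, and $\rho^{\fl x}$ is non-increasing. Therefore
\[
I(a,0)-I(a,b)\le s\int_B\rho^{\fl x}dx\le sb\int_0^\infty\rho^{\fl x}dx=b .
\]
Hence $V_{r+1}-w_r\ge V_1-a-b=V_1+r-(1+s)w_r$, as required.\qed
\end{proof}

\begin{theorem}\label{thm:two}
For two machines with speeds $1$ and $s\in(0,1)$, the pure price of anarchy equals $\alpha(s)$, as defined in (\ref{eq:alpha}).
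\end{theorem}

\begin{proof}
We prove the upper bound here; the lower bound is Example~\ref{ex} below. Write $\alpha=\alpha(s)$ and define
\[
Y_r=r-1-\alpha(V_r-V_1)\qquad(r\ge1).
\]
From $V_r=sw_r+\rho V_{r+1}$ and $\alpha V_1=1/s$ we get
\begin{equation}\label{eq:Y1}
\alpha w_r=r-Y_r+\frac\rho s\,(Y_{r+1}-Y_r)=r+\frac{\rho Y_{r+1}-Y_r}{s}\qquad(r\ge1).
\end{equation}
The two bounds of Lemma~\ref{lem:V}, together with $\alpha\ge1$, give
\begin{align}
Y_{r+1}-Y_r&=1-\alpha s(V_{r+1}-w_r)\ge0&&(r\ge1),\label{eq:Y2}\\
Y_{r+1}&\le r-\alpha(r-sw_r)\le\alpha sw_r&&(r\ge0).\label{eq:Y3}
\end{align}

Fix a Nash equilibrium and add its jobs in index order. The \textit{state} $(f,g)$ consists of the current finishing times of the fast and the slow machine. Define the potential
\[
\Phi_r(f,g)=(r-1)\max\{f,g\}-Y_r\,(f-g)^+-\alpha w_{r-1}\,(g-f)^+ .
\]
It accounts for the delay that the state imposes on the $r-1$ jobs still to come. Consider job $j$, and put $r=n-j+1$ and $p=p_j$. Let $(f,g)$ and $(f',g')$ be the states before and after $j$ is added. We claim that
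\begin{equation}\label{eq:step}
\Delta:=C_j+\Phi_r(f',g')-\Phi_{r+1}(f,g)\le\alpha w_r\,p .
\end{equation}
By (\ref{eq:mono}) we have $C_j=\max\{f',g'\}$. We distinguish three cases.

\smallskip
\textit{(1) Job $j$ uses the fast machine and $f\ge g$.} Let $d=f-g$. The job does not prefer the slow machine, so $f+p\le g+p/s$, that is, $d\le\rho p/s$. By (\ref{eq:Y2}) and (\ref{eq:Y1}),
\[
\Delta=(r-Y_r)\,p+(Y_{r+1}-Y_r)\,d\le\alpha w_r\,p .
\]

\textit{(2) Job $j$ uses the fast machine and $f<g$.} Let $d=g-f$. Since $C_j=f+p\ge g$, we have $d\le p$. By (\ref{eq:Y1}) and (\ref{eq:Y2}) we also have $r-Y_r\le\alpha w_r$. Thus
\[
\Delta=(r-Y_r)(p-d)+\alpha w_r\,d\le\alpha w_r\,p .
\]

\textit{(3) Job $j$ uses the slow machine.} Let $d=f-g$. From $f\le C_j=g+p/s\le f+p$ we get $\rho p/s\le d\le p/s$. In this case
\[
\Delta=(r-\alpha w_{r-1})(p/s-d)+Y_{r+1}\,d .
\]
This is affine in $d$, so it suffices to check the two endpoints. For $d=p/s$, we have $\Delta=Y_{r+1}p/s\le\alpha w_rp$ by (\ref{eq:Y3}). For $d=\rho p/s$, equation (\ref{eq:Y1}) and inequality (\ref{eq:Y3}) for $r-1$ give
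\[
\Delta=\Big(r+\frac{\rho Y_{r+1}}s-\alpha w_{r-1}\Big)p=\Big(\alpha w_r+\frac{Y_r}s-\alpha w_{r-1}\Big)p\le\alpha w_r\,p .
\]

This proves (\ref{eq:step}). When we sum it over all jobs, the potentials telescope. Moreover, $\Phi_{n+1}(0,0)=0$, and $\Phi_1\equiv0$ because $Y_1=w_0=0$. By Theorem~\ref{thm:HS}, we conclude that $SC(\tau)\le\alpha\cdot\OPT$.\qed
\end{proof}

The following example gives the lower bounds for both main theorems. It is a variant of the geometric instance of Hoeksma and Uetz \cite{HU}.

\begin{example}\label{ex}
Take one machine of speed $1$ and $m-1$ machines of speed $s=1-\rho$, where $0<\rho<1$. Let $p_j=\rho^{-j}$ for $j=1,\dots,n$. Then $P_j=(\rho^{-j}-1)/s<p_j/s$, so every job strictly prefers the fast machine, whatever the others do. In the unique equilibrium $\tau$ we have $C_j=P_j$. Hence $\rho^nSC(\tau)\to1/s^2$ as $n\to\infty$.

For $m=2$, Theorem~\ref{thm:HS} gives $\rho^n\OPT\to\sum_{r\ge1}w_r\rho^{r-1}=V_1/s$. Therefore $SC(\tau)/\OPT\to\alpha(s)$.

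For any $m\ge2$, Lemma~\ref{lem:pmtn} gives $\rho^n\OPTP\to\frac1s\sum_{r\ge0}u_r\rho^r$. Multiplying (\ref{eq:u}) by $\rho^r$ and summing over $r$ yields
\[
\Big(\sum_{i=1}^ms_i\rho^{i-1}\Big)\Big(\sum_{r\ge0}u_r\rho^r\Big)=\frac1s .
\]
The first factor equals $1+\rho-\rho^m$. Therefore $SC(\tau)/\OPTP\to1+\rho-\rho^m$.
\end{example}

\begin{corollary}\label{cor}
$PoA_2=\max_{0<s<1}\alpha(s)$ and $1.1880<PoA_2<1.1882$. Every maximizer $s$ is irrational.
\end{corollary}

\begin{proof}
For $x\ge0$ let $E(x)=s\int_x^\infty\rho^{\fl y}dy=\rho^{\fl x}\big(1-s(x-\fl x)\big)$, and let $N_k=\fl{k/s}$. Since $1-\rho^{\fl{sy}}=\sum_{1\le k\le sy}s\rho^{k-1}$, we have $\alpha(s)=1/(1-\gamma(s))$, where
\begin{equation}\label{eq:gamma}
\gamma(s)=s\sum_{k\ge1}\rho^{k-1}E(k/s)=s\sum_{k\ge1}(1-k+sN_k)\,\rho^{\,k-1+N_k}.
\end{equation}
For $s=0.63$, the first four terms give $\gamma>0.15826$, and hence $\alpha>1.1880$.

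For the upper bound we show that $\gamma(s)<c:=0.15835$ for all $s$, which suffices because $1/(1-c)<1.1882$. We have $E(x)\le e^{-sx}$ and $E(x+x')\le E(x)E(x')$. To see the latter, use $E(x+1)=\rho E(x)$ to reduce to $x,x'\in[0,1]$. There, $E(x)E(x')-E(x+x')$ equals $s^2xx'$ if $x+x'\le1$, and $s^2(1-x)(1-x')$ otherwise. So the numbers $\eta_k=\rho^kE(k/s)$ satisfy $\eta_{k+l}\le\eta_k\eta_l$, which gives
\begin{equation}\label{eq:gbounds}
\gamma(s)\le\frac{sE(1/s)}{1-\eta_1}\qquad\text{and}\qquad\gamma(s)\le\frac s\rho\cdot\frac{\eta_1+\eta_2}{1-\eta_2}.
\end{equation}

\textit{(1) $s\le1/3$.} We have $sE(1/s)\le1/(4e)$ for $s\le1/4$, and $sE(1/s)=3s^2\rho^3\le8/81$ otherwise. As $\eta_1\le1/e$, the first bound is at most $0.1/(1-1/e)<c$.

\textit{(2) $1/3\le s\le1/2$.} We have $sE(1/s)=2s^2\rho^2\le1/8$ and $\eta_1=2s\rho^3<1/5$. The first bound is at most $5/32<c$.

\textit{(3) $1/2\le s\le2/3$.} Here $\eta_1=s\rho^2$ and $\eta_2=(3s-1)\rho^5$. The second bound is less than $c$ if and only if
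\[
H(\rho):=\rho(1-\rho)^2+\rho^4(2-3\rho)\big(1-(1-c)\rho\big)<c .
\]
We have $H''(\rho)=6\rho-4+\rho^2(24-93.666\rho+75.7485\rho^2)$. On $[1/3,1/2]$ the bracket is decreasing and less than $1.2$, so $H''\le-0.7$. Since $H(0.37)<0.15834$ and $|H'(0.37)|<0.003$, we obtain $H\le0.15834+0.003^2/1.4<c$ on this interval.

\textit{(4) $s\ge2/3$.} The second bound equals $\big(s^2\rho+s(2s-1)\rho^3\big)/\big(1-(2s-1)\rho^4\big)$. Each of the three products is decreasing in $s$ on $[2/3,1)$, so this case reduces to $s=2/3$.

\smallskip
The function $\gamma$ is continuous, and by (\ref{eq:gbounds}) it tends to $0$ at both ends of $(0,1)$. Thus it has a maximizer $s_0$. Suppose that $s_0=k/N$ for positive integers $k$ and $N$. As $E$ is convex, $E(x)\ge\rho^{M}(1-s(x-M))$ for every integer $M\ge0$, with equality for $x\in[M,M+1]$. Freezing all $N_l$ in (\ref{eq:gamma}) at their values for $s_0$ therefore gives a differentiable function $\gamma_1\le\gamma$ with $\gamma_1(s_0)=\gamma(s_0)$. Replacing $N_k=N$ by $N-1$ gives a second such function $\gamma_2$. Both are maximized at $s_0$, so both derivatives vanish there. However, $\gamma_1-\gamma_2=s^2\rho^{k+N-2}(k-Ns)$ has a simple zero at $s_0$, a contradiction.\qed
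\end{proof}

We now turn to $m$ machines with arbitrary speeds. By Lemma~\ref{lem:pmtn}, it suffices to compare $K_j(C)$ with $P_j$. A direct use of (\ref{eq:NE}) gives $K_j(C)\le2P_j$, because every job is counted at most twice: once in the load of its machine, and once as a deviating job. We will show that on each machine a certain part of the load is counted at most once. This part is measured by
\[
R(L,k)=L\Big(\frac{L}{L+p}\Big)^k ,
\]
where $p>0$ is fixed, $L>0$, and $k\ge0$ is an integer. We also set $R(0,0)=0$.

\begin{lemma}\label{lem:R}
(a) If $0<x\le L$, then $L-x+L\big(\frac x{x+p}\big)^k\ge R(L,k)$.

(b) If all $L_i$ are positive, then $\sum_iR(L_i,k_i)\ge R\big(\sum_iL_i,\sum_ik_i\big)$.
\end{lemma}

\begin{proof}
(a) Let $a=L/(L+p)$ and $b=x/(x+p)$, so that $0<b\le a<1$. Then
\[
a^k-b^k=(a-b)\sum_{l=0}^{k-1}a^{k-1-l}b^l\le\frac{a-b}{1-b}=\frac{L-x}{L+p}.
\]
Hence $La^k-Lb^k\le L-x$.

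(b) Let $L=\sum_iL_i$, $\lambda_i=L_i/L$ and $a=L/(L+p)$. Bernoulli's inequality gives $1+p/L_i\le(1+p/L)^{1/\lambda_i}$. Thus $R(L_i,k_i)\ge L\lambda_ia^{k_i/\lambda_i}$. By the weighted AM--GM inequality, $\sum_i\lambda_ia^{k_i/\lambda_i}\ge a^{\sum_ik_i}$.\qed
\end{proof}

Given a Nash equilibrium $\tau$, let $\varphi:[0,C_n]\to\mathbb R$ be the \textit{lower convex envelope} of the points
\[
(0,0),\ (C_1,p_1),\ \dots,\ (C_n,p_n).
\]
This is the largest convex function whose graph lies on or below all these points. It is piecewise linear, and the vertices of its graph are among the given points. Clearly $\varphi(0)=0$, $0\le\varphi\le p_n$, and $\varphi(C_j)\le p_j$. For each machine $i$, define the concave function
\[
h_i(t)=s_it-\varphi(t).
\]

\begin{lemma}\label{lem:env}
For every machine $i$ and every $t\in[0,C_n]$:

(a) $h_i(t)\le L_i(n-1)$;

(b) $h_i(t)\,\varphi(C_j)\le p_n\,h_i(C_j)$ for every job $j$ with $\tau_j=i$.
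\end{lemma}

\begin{proof}
(a) By (\ref{eq:NE}), the line $t\mapsto s_it-L_i(n-1)$ lies on or below all given points. Hence it lies on or below $\varphi$.

(b) We first show that the maximum of $h_i$ on $[0,C_j]$ is attained at $C_j$. Since $\tau_j=i$,
\[
h_i(C_j)\ge s_iC_j-p_j=L_i(j-1)\ge0=h_i(0).
\]
Let $(C_k,p_k)$ be a vertex of $\varphi$ with $C_k<C_j$. Then $k<j$ by (\ref{eq:mono}), and (\ref{eq:NE}) gives
\[
h_i(C_k)=s_iC_k-p_k\le L_i(k-1)\le L_i(j-1)\le h_i(C_j).
\]
As $h_i$ is linear between vertices, the maximum is indeed attained at $C_j$.

If $h_i(t)\le0$, the claim is now trivial, so assume $h_i(t)>0$. For $t\le C_j$, it follows from $h_i(t)\le h_i(C_j)$ and $\varphi(C_j)\le p_n$. For $t>C_j$, put $\lambda=C_j/t$. Convexity and $\varphi(0)=0$ give $\varphi(C_j)\le\lambda\varphi(t)$. Hence $\varphi(C_j)\le\lambda p_n$ and $h_i(C_j)\ge\lambda h_i(t)$, and the claim follows again.\qed
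\end{proof}

\begin{theorem}\label{thm:m}
For every $m\ge2$,
\[
PoA_m\le PoA_m^{\mathrm{pmtn}}=\beta_m=1+(m-1)\,m^{-m/(m-1)} .
\]
\end{theorem}

\begin{proof}
The first inequality holds because $\OPTP\le\OPT$. The maximum in (\ref{eq:beta}) is attained at $\rho=m^{-1/(m-1)}$, and Example~\ref{ex} with this $\rho$ gives $PoA_m^{\mathrm{pmtn}}\ge\beta_m$.

For the upper bound, by Lemma~\ref{lem:pmtn} it suffices to show that every Nash equilibrium satisfies $K_j(C)\le\beta_mP_j$ for all $j$. Since the first $j$ jobs form an equilibrium, we may assume $j=n$. For $n=1$ we have $K_1(C)\le P_1$ by (\ref{eq:NE}), so let $n\ge2$.

Put $p=p_n$, $L_i=L_i(n-1)$, and $x_i=h_i(C_{n-i+1})$. Lemma~\ref{lem:env}(a) gives $x_i\le L_i$. Let $W_i$ be the set of jobs $j$ on machine $i$ with $n-m+1\le j\le n-1$, and let $k_i=|W_i|$. Then $\sum_ik_i\le m-1$, and
\begin{equation}\label{eq:split}
K_n(C)=\sum_{i=1}^m\big(x_i+\varphi(C_{n-i+1})\big)\le p+\sum_{i=1}^m\Big(x_i+\sum_{j\in W_i}\varphi(C_j)\Big).
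\end{equation}
We claim that every machine $i$ satisfies
\begin{equation}\label{eq:machine}
x_i+\sum_{j\in W_i}\varphi(C_j)\le2L_i-R(L_i,k_i).
\end{equation}
The right-hand side is at least $L_i$. If $x_i\le0$ or $k_i=0$, then the left-hand side is at most $L_i$, and we are done. So assume $x_i>0$ and $k:=k_i\ge1$, and put $b=x_i/(x_i+p)$. For $j\in W_i$, Lemma~\ref{lem:env}(b) with $t=C_{n-i+1}$ reads $x_i\big(s_iC_j-h_i(C_j)\big)\le p\,h_i(C_j)$. Equivalently,
\begin{equation}\label{eq:b}
h_i(C_j)\ge b\,s_iC_j .
\end{equation}

Let $j_1<\dots<j_k$ be the jobs of $W_i$. Among jobs $1,\dots,n-1$, they are the last $k$ on machine $i$. Put $z_0=L_i(j_1-1)$ and $z_l=s_iC_{j_l}=z_{l-1}+p_{j_l}$, so that $z_k=L_i$. Define
\[
U_l=z_l-\varphi(C_{j_1})-\dots-\varphi(C_{j_l}).
\]
We show by induction that $U_l\ge b^lz_l$. For $l=0$ this is an equality. For $l\ge1$, we use $p_{j_l}\ge\varphi(C_{j_l})$, $b<1$, and (\ref{eq:b}) to obtain
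\[
U_l=U_{l-1}+p_{j_l}-\varphi(C_{j_l})\ge b^{l-1}\big(z_{l-1}+p_{j_l}-\varphi(C_{j_l})\big)=b^{l-1}h_i(C_{j_l})\ge b^lz_l .
\]
For $l=k$ this gives $\sum_{j\in W_i}\varphi(C_j)\le L_i-L_ib^k$. Now (\ref{eq:machine}) follows from Lemma~\ref{lem:R}(a).

Finally, let $L=\sum_iL_i=P_n-p$ and $\theta=L/P_n\in(0,1)$. Machines with $L_i=0$ have $k_i=0$. We insert (\ref{eq:machine}) into (\ref{eq:split}) and apply Lemma~\ref{lem:R}(b) to the other machines. As $R(L,k)$ is decreasing in $k$, we get
\[
K_n(C)\le p+2L-R(L,m-1)=(1+\theta-\theta^m)\,P_n\le\beta_mP_n .
\]
This completes the proof.\qed
\end{proof}

The proof of Theorem~\ref{thm:m} uses that every job sits on a single machine. For randomized equilibria, Lemma~\ref{lem:pmtn} still gives the exact value for two machines and a bound that is tight as $m\to\infty$.

\begin{theorem}\label{thm:cce}
Every coarse correlated equilibrium on $m$ related machines has cost at most $(2-\frac1m)\,\OPTP$. On two machines, in the worst case over all speeds, the price of anarchy of mixed, correlated and coarse correlated equilibria equals $5/4$, with respect to both $\OPT$ and $\OPTP$.
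\end{theorem}

\begin{proof}
Let $c_j$ and $\ell_i(j)$ be the expectations of $C_j$ and $L_i(j)$. They satisfy (\ref{eq:NE}). We apply this inequality to job $j-i+1$ and machine $i$, use that $\ell_i$ is non-decreasing, and sum over $i$:
\[
K_j(c)\le\sum_{i=1}^m\big(\ell_i(j-1)+p_{j-i+1}\big)=P_j+\sum_{i=2}^mp_{j-i+1}\le\Big(2-\frac1m\Big)P_j .
\]
The last step holds because $p_j$ is the largest of $p_{j-m+1},\dots,p_j$. Lemma~\ref{lem:pmtn} gives the first claim.

Now let $m=2$, with speeds $1$ and $s\le1$. For every job $k$, the deviation to the fast machine gives $c_k\le P_k$. The sum of both deviations gives $(1+s)c_k\le P_k+p_k$. Fix $j$, scale so that $P_j=1$, and write $p=p_j$. Since $P_{j-1}+p_{j-1}\le1$,
\[
K_j(c)=c_j+sc_{j-1}\le\min\Big\{1,\frac{1+p}{1+s}\Big\}+s\min\Big\{1-p,\frac1{1+s}\Big\}.
\]
As a function of $p$, the right-hand side is increasing for $p\le s/(1+s)$, decreasing for $p\ge s$, and affine in between. Its values at these two points are $1+s/(1+s)^2$ and $1+s(1-s)$. Both are at most $5/4$, so Lemma~\ref{lem:pmtn} gives the upper bound.

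The matching lower bound is known \cite{HU}. If two unit jobs each choose one of two unit-speed machines uniformly and independently, they form a mixed equilibrium of cost $5/2$, while $\OPT=\OPTP=2$.\qed
\end{proof}

\section{Conclusion and Future Research Ideas}
We determined the pure price of anarchy of SPT scheduling for every pair of related machines. Against the preemptive optimum, we determined its worst case over all speeds for every number of machines. Both values are also exact performance ratios of the Ibarra--Kim algorithm. In both cases, the worst instances have geometrically growing jobs that all choose the fastest machine.

We have not determined the usual price of anarchy $PoA_m$ for $m\ge3$. There Theorem~\ref{thm:m} gives only an upper bound, and $PoA_2<\beta_2$ shows that the two benchmarks lead to different values. A natural next step is to extend the potential of Theorem~\ref{thm:two} to one fast and several identical slow machines. It is also open whether $\beta_m$ bounds randomized equilibria for $m\ge3$. Against the preemptive optimum, our results place their price of anarchy between $\beta_m$ and $2-1/m$.

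\end{document}
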